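# How Many Pure Observations Is a Mixture with Varying Weights Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract—** We observe independent variables from mixtures of $m$ components with known weights. We give one construction that converts an estimator designed for a pure sample from the first component into an estimator for these data. If every component is at most $B$ times the first, all $L_p$ risks ($1\le p<\infty$) and all error probabilities of tests are preserved up to the factor 32, at an explicit effective sample size. For guarantees in probability under a Hilbert norm, we find the largest transferable sample size up to absolute constants, both for $B\ge2$ and for unrestricted components. This holds for every weight matrix that is not almost uninformative. Finally, for every uniformly bounded convex class that is symmetric about a reference density, we express the minimax $L_p$ risk of a component through the pure-sample minimax risk and the spectral decomposition of the Gram matrix. Here the constants depend only on $m$ and on the uniform bound.

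## I. INTRODUCTION

In many data sets the subpopulation of each subject is hidden, but its probabilities are known. We observe independent random variables $X_1,\dots,X_n$ in a standard Borel space $\mathcal X$, where $X_i$ has the law
$$P_i=\sum_{l=1}^m w_l(i)F_l .$$
Here

* $W=(w_l(i))$ is a known $n\times m$ matrix with nonnegative entries and row sums one;
* $F_1,\dots,F_m$ are unknown probability measures.

We first recall earlier work. Maiboroda [2] estimated $F_l$ by a weighted empirical measure. When $W$ has rank $m$, the unbiased weights $a_l$ of least norm satisfy
$$\langle a_l,a_l\rangle_n:=n^{-1}\sum_i a_l(i)^2=n[(W^\top W)^{-1}]_{ll}.$$
Such weights have been inserted into wavelet estimators of densities and their derivatives [3], [4], [5] and into tests [6]. For likelihood methods see [7], and for minimax rates in a related demixing problem see [8]. Our starting point is [1]. It bounds the $L_p$ risk of a linear wavelet estimator over a Besov ball by a multiple of $n^{-s'/(2s'+1)}\langle a_l,a_l\rangle_n^{1/2}$, where $s'=s-(1/r-1/p)_+$.

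Each of these papers treats a particular procedure. The question behind them is whether *everything* that can be done with a pure sample can be done with the mixture, and at what sample size. Van Rooyen and Williamson [9] ask this for corrupted data and obtain upper bounds for empirical risk minimization. Ben-David et al. [10] make any total variation learner robust to additive contamination by running it on all subsamples. Garg et al. [11] show that even testing guarantees can be lost when each observation has its own law.

In this paper we define effective sample sizes $N(B)$ and $K_B$ from $W$ and prove three results.

1. If $F_l\le BF_1$ for all $l$, every estimator based on $k\le N(B)/64$ pure observations can be transferred to the mixture. Its $L_p$ risk, $1\le p<\infty$, grows by at most an absolute factor (Theorem 3.1).
2. For guarantees in probability under a Hilbert norm, the mixture is worth $K_B$ pure observations and no more, up to absolute constants. The converse needs $B\ge2$ and $K_\infty\ge2$. For well-conditioned weights with $w_1(i)$ bounded away from one, $K_B$ has order $n$ for fixed $B$, and order $\sqrt n$ for unrestricted components (Theorem 3.3).
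3. Let all components lie in one bounded convex symmetric class, whose minimax $L_p$ risk from $\lfloor x\rfloor$ pure observations is $R(x)$. For fixed $m$, the minimax risk for component $l$ has order
$$\sum_{j=1}^m|v_j(l)|\,R(\lambda_j),$$
where $(\lambda_j,v_j)$ are the eigenpairs of $W^\top W$ (Theorem 3.5).

The construction selects a subsample with inclusion "probabilities" that may be negative. It sums over all subsamples, and we make no claim of computational efficiency.

Several ingredients are classical. Thinning with probabilities outside $[0,1]$ goes back to Good and Toulmin [12]. The proof of our main inequality uses Le Cam's operator approach to Poisson approximation [13] and Bargmann's reproducing formula [14]. A one-dimensional relative of one step appears in Zacharovas and Hwang [15]. The inequality itself is akin to the $\chi^2$ description of the "less noisy" order [16].

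Section II defines the effective sizes and proves the main inequality. Section III contains the estimator and the three theorems.

## II. PRELIMINARIES ON SIGNED SUBSAMPLES

The letters $c,C$ denote positive absolute constants. For a finite signed measure $\omega$, we write $\omega\phi=\int\phi\,d\omega$, and $\|\omega\|$ is its total variation norm. Put $\bar w_i=1-w_1(i)$ and $e_1=(1,0,\dots,0)^\top$.

**Condition $(B)$.** For $1\le B<\infty$, we require $F_l\le BF_1$ for all $l$. Condition $(\infty)$ imposes no restriction.

**Definition 2.1.** For $\beta\ge1$, let
$$\frac1{N(\beta)}=\min_{a\in\mathbb R^n}\Big\{\sum_ia_i^2(1+\beta\bar w_i)+\beta\|W^\top a-e_1\|_1^2\Big\}.\tag{1}$$
Let $K\ge1$ solve $N(K)=K$, and put $K_B=N(\min(B,K))$. In particular $K_\infty=K$.

The right side of (1) is positive, continuous and nondecreasing in $\beta$. Taking $a=0$ gives $N(1)\ge1$. Hence $K$ exists and is unique, and $K_B\ge K$. No rank assumption is needed. If $W$ has rank $m$, taking for $a$ the vector $(a_1(i)/n)_i$ of classical weights gives
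$$N(B)\ge\frac{n}{2B\langle a_1,a_1\rangle_n},\qquad K\ge\Big(\frac{n}{2\langle a_1,a_1\rangle_n}\Big)^{1/2}.\tag{2}$$

The next lemma is the usual duality between linear estimators and least favourable directions; compare [17].

**Lemma 2.2.** We have
$$N(\beta)=\min_{v\in\mathbb R^m,\ v(1)=1}\Big\{\sum_i\frac{(Wv)_i^2}{1+\beta\bar w_i}+\frac{\|v\|_\infty^2}{\beta}\Big\}.$$

*Proof:* Give $\mathbb R^n\times\mathbb R^m$ the norm $(\sum_ia_i^2(1+\beta\bar w_i)+\beta\|b\|_1^2)^{1/2}$. Then $N(\beta)^{-1/2}$ is the quotient norm of $e_1$ under the surjection $(a,b)\mapsto W^\top a-b$. The dual of this quotient norm, at $v$, is the dual norm of $(Wv,-v)$. Its square is the expression in braces. The claim follows from the Hahn–Banach theorem. ∎

Let $\mathcal C$ be the space of finite configurations (multisets) of points of $\mathcal X$, with its usual $\sigma$-field. For $S\subset\{1,\dots,n\}$, let $X_S$ be the configuration $\{X_i:i\in S\}$.

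**Definition 2.3.** Given $a\in\mathbb R^n$ and $\kappa>0$, put $\pi_i=\kappa a_i$ and
$$\pi(S)=\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i),\qquad V=\sum_S\pi(S)\,\delta_{X_S}.$$
Thus $V$ is a random signed measure on $\mathcal C$ of mass one.

The total variation of $V$ can be exponentially large. The following lemma shows that $V$ nevertheless behaves in mean square like the law of a Poisson sample. The laws $P_i$ in it need not be mixtures.

**Lemma 2.4. (Main inequality)** Let $X_i\sim P_i$ be independent, and let $F$ be a probability measure. Suppose that
$$P_i=P_i'+Q_i,\quad 0\le P_i'\le\sigma_iF,\quad Q_i\ge0,\qquad \sum_ia_iP_i=F+hF+\omega,$$
where $h\in L_2(F)$ and $\omega$ is a finite signed measure. Assume
$$\kappa\sum_ia_i^2\sigma_i\le\frac1{16},\qquad \kappa\int h^2dF\le\frac1{16},\qquad \tau:=\kappa^2\sum_ia_i^2\|Q_i\|+\kappa\|\omega\|\le\frac1{64}.\tag{3}$$
Let $\Pi$ be the law of the Poisson process with intensity $\kappa F$. Then there is a positive measure $\Lambda$ on $\mathcal C$ with $\|\Lambda\|\le C\tau$ such that, for all bounded measurable $\phi$,
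$$E(V\phi)^2\le2\int\phi^2d\Pi+\int\phi^2d\Lambda.\tag{4}$$

*Proof:* **Step 1: kernels.** Let $u,u'$ range over the measurable functions $\mathcal X\to(-1,0]$. Put
$$\psi_u(\zeta)=\prod_{x\in\zeta}(1+u(x)),\qquad\langle u,u'\rangle=\kappa F(uu').$$
The functions $u\mapsto\Lambda\psi_u$, with $\Lambda$ a finite signed measure on $\mathcal C$, form a Banach algebra $\mathcal B$ with norm $\|\Lambda\|$. Multiplication corresponds to superposition of configurations. Since $u(x)=\psi_u(\{x\})-\psi_u(\emptyset)$, the function $u\mapsto\omega u$ has norm at most $2\|\omega\|$, for any finite signed measure $\omega$ on $\mathcal X$.

For symmetric kernels in $(u,u')$, write $H\preceq H'$ if $H'-H$ is positive semidefinite. By the Schur product theorem, inequalities between positive semidefinite kernels can be multiplied and exponentiated pointwise.

Let $[g]$ denote the kernel $g(u)g(u')$. For $\Lambda\ge0$, let $H_\Lambda=\int\psi_u\psi_{u'}d\Lambda$. We write $\mathcal O(t)$ for some kernel $H_\Lambda$ with $\Lambda\geq0$ and $\|\Lambda\|\le t$. Then
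$$\mathcal O(s)+\mathcal O(t)=\mathcal O(s+t),\qquad \mathcal O(s)\mathcal O(t)=\mathcal O(st),\qquad H_{\delta_\emptyset}=1,\qquad H_\Pi=[e^{\kappa Fu}]\,e^{\langle u,u'\rangle}.$$
If $\|g\|_{\mathcal B}\le t$ and $f$ is any real function of $u$, the Cauchy–Schwarz inequality gives
$$[g]\preceq\mathcal O(t^2),\qquad[f+g]\preceq(1+t)\big([f]+\mathcal O(t)\big).\tag{5}$$

We have $V\psi_u=\prod_i(1+\pi_iu(X_i))$. Therefore
$$E(V\psi_u)(V\psi_{u'})=\prod_iA_i,\qquad A_i=P_i\big((1+\pi_iu)(1+\pi_iu')\big).$$
It suffices to prove
$$\prod_iA_i\preceq2H_\Pi+\mathcal O(C\tau).\tag{6}$$
Indeed, (6) is (4) on the linear span of the $\psi_u$. This span is an algebra which contains the constants and generates the $\sigma$-field. It is therefore dense in $L_2$ of the finite measure $\Pi+\Lambda+\sum_S\mathrm{Law}(X_S)$, and both sides of (4) are continuous in that space.

**Step 2: one observation.** Put
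$$y_i=\pi_iP_i'u,\qquad z_i=\pi_iQ_iu,\qquad\Gamma_i=\pi_i^2P_i'(uu'),\qquad t_i=\pi_i^2\|Q_i\|.$$
Since $[u(x)]\preceq2[1+u(x)]+2$, we have
$$A_i=[1+y_i+z_i]-[y_i+z_i]+\pi_i^2P_i(uu')\preceq[1+y_i+z_i]+\Gamma_i+\mathcal O(4t_i).$$
In $\mathcal B$ we have $\|y_i\|\le2|\pi_i|$ and $\|z_i\|\le2|\pi_i|\|Q_i\|\le2\sqrt{t_i}\le1$. The power series give
$$\|e^{-z_i}-1\|\le2\|z_i\|,\qquad\|(1+z_i)e^{-z_i}-1\|\le\|z_i\|^2.$$
It follows that
$$\|(1+y_i+z_i)e^{-z_i}-(1+y_i)\|\le12t_i,\qquad[e^{-z_i}]\preceq2+\mathcal O(32t_i).$$
Using (5), we obtain
$$A_i[e^{-z_i}]\preceq(1+12t_i)\big([1+y_i]+\mathcal O(12t_i)\big)+\big(\Gamma_i+\mathcal O(4t_i)\big)\big(2+\mathcal O(32t_i)\big).$$
Collecting the small terms into one kernel $H_i=\mathcal O(Ct_i)$ gives
$$A_i[e^{-z_i}]\preceq(1+12t_i)\big([1+y_i]+D_i\big),\qquad D_i=H_i+2\Gamma_i(1+H_i).\tag{7}$$

**Step 3: products of the means.** For $S\subset\{1,\dots,n\}$, let
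$$G_S(u)=e^{\langle h,u\rangle}\prod_{i\notin S}(1+y_i)e^{-y_i}\prod_{i\in S}e^{-y_i}.$$
We claim that
$$[G_S]\preceq\tfrac32\,e^{|S|}\,e^{\langle u,u'\rangle/2}.\tag{8}$$
Write $y_i=\langle h_i,u\rangle$ with $h_i=a_i\,dP_i'/dF$. In $L_2(\kappa F)$, condition (3) gives $\sum_i\|h_i\|^2\le1/16$ and $\|h\|^2\le1/16$.

Identify the span of $h,h_1,\dots,h_n$ isometrically with $\mathbb R^d$, and let $\tilde u$ be the projection of $u$ onto it. Then $G_S(u)=g(\tilde u)$ for an entire function $g$ of exponential type on $\mathbb C^d$. Let $\xi$ be a standard complex Gaussian vector, so that $E\xi^\alpha\bar\xi^{\alpha'}=\alpha!\,1_{\{\alpha=\alpha'\}}$. With the dot denoting the bilinear product, expansion in power series gives
$$g(\tilde u)=E\big\{g(\sqrt2\,\xi)\,e^{\bar\xi\cdot\tilde u/\sqrt2}\big\}.$$
Apply the Cauchy–Schwarz inequality to finite linear combinations of this identity. We get
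$$[G_S]\preceq E|g(\sqrt2\xi)|^2\,e^{\tilde u\cdot\tilde u'/2}\preceq E|g(\sqrt2\xi)|^2\,e^{\langle u,u'\rangle/2}.$$
For complex $y$ we have $|(1+y)e^{-y}|^2\le e^{|y|^2}$ and $|e^{-y}|^2\le e^{1+|y|^2}$. Hence, by Cauchy–Schwarz again,
$$\begin{aligned}E|g(\sqrt2\xi)|^2&\le e^{|S|}\,E\exp\Big(2\sqrt2\,\mathrm{Re}(h\cdot\xi)+2\sum_i|h_i\cdot\xi|^2\Big)\\&\le e^{|S|}\,e^{4\|h\|^2}\det\Big(I-4\sum_ih_ih_i^\top\Big)^{-1/2}\le e^{|S|}\,e^{1/4}\sqrt{4/3}.\end{aligned}$$
Since $e^{1/4}\sqrt{4/3}<3/2$, this proves (8).

**Step 4: conclusion.** By assumption,
$$\sum_i(y_i+z_i)=\kappa Fu+\langle h,u\rangle+\kappa\omega u.$$
Multiply the inequalities (7), expand the product, and use this identity and then (8):
$$\begin{aligned}\prod_iA_i&\preceq e^{12\tau}[e^{\kappa Fu}][e^{\kappa\omega u}]\sum_S[G_S]\prod_{i\in S}D_i\\&\preceq\tfrac32e^{12\tau}[e^{\kappa Fu}][e^{\kappa\omega u}]\,e^{\langle u,u'\rangle/2}\prod_i(1+eD_i).\end{aligned}$$
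Now $1+eD_i\preceq(1+eH_i)(1+2e\Gamma_i)$, and $\prod_i(1+eH_i)=1+\mathcal O(C\tau)$. By (3), $\sum_i\Gamma_i\preceq\langle u,u'\rangle/16$, so
$$\prod_i(1+2e\Gamma_i)\preceq\exp\Big(2e\sum_i\Gamma_i\Big)\preceq e^{\langle u,u'\rangle/2}.$$
Finally, $\|e^{\kappa\omega u}-1\|_{\mathcal B}\le4\tau$, and (5) gives $[e^{\kappa\omega u}]\preceq(1+4\tau)(1+\mathcal O(4\tau))$. Altogether,
$$\prod_iA_i\preceq\tfrac32e^{16\tau}H_\Pi\,\big(1+\mathcal O(C\tau)\big).$$
Since $\frac32e^{1/4}<2$, this proves (6). ∎

We now pass to a fixed sample size.

**Definition 2.5.** Let $k\ge1$ be an integer and take $\kappa=4k$. For a function $\phi$ on $\mathcal X^k$, let $\bar\phi(\zeta)$ be its average over ordered samples of size $k$ drawn without replacement from $\zeta$. Put $\bar\phi(\zeta)=0$ if $|\zeta|<k$. Define a random signed measure $U$ on $\mathcal X^k$, of mass one, by
$$U\phi=V\bar\phi/Z,\qquad Z=\sum_{|S|\ge k}\pi(S).$$

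**Proposition 2.6.** Suppose the assumptions of Lemma 2.4 hold with $\kappa=4k$ and $\tau\le c$. Then $Z\ge1/2$. Moreover, there is a positive measure $J$ on $\mathcal X^k$ with $\|J\|\le C\tau$ such that, for all bounded measurable $\phi$,
$$E(U\phi)^2\le8\int\phi^2dF^k+\int\phi^2dJ.\tag{9}$$

*Proof:* The number $1-Z=V(|\zeta|<k)$ is not random. Chernoff's bound gives
$$\Pi(|\zeta|<k)\le\exp\{k-1-4k(1-e^{-1})\}<0.08.$$
By (4), $(1-Z)^2\le0.16+C\tau\le1/4$. Now apply (4) to $\bar\phi$. We have $(\bar\phi)^2\le\overline{\phi^2}$ and $\Pi\overline{\phi^2}\le\int\phi^2dF^k$. This gives (9) with $J\phi=4\Lambda\bar\phi$. ∎

A mean square bound controls all convex losses if we use a median in place of a mean.

**Lemma 2.7. (Signed median)** Let $P$ be a probability measure on some measurable space. Let $U$ be a random finite signed measure of mass one on that space, with $E\,U(A)^2\le C_0P(A)$ for all measurable $A$. For a real measurable function $T$, define
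$$\operatorname{med}_UT=\int_{\mathbb R}\Big(1\{U(T>t)>\tfrac12\}-1\{t<0\}\Big)dt.$$
Then, for every convex $\ell:\mathbb R\to[0,\infty)$ that vanishes somewhere,
$$E\,\ell(\operatorname{med}_UT)\le4C_0\int\ell(T)\,dP.$$

*Proof:* The integrand vanishes for large $|t|$, because $U$ is finite and has mass one. For every $s$,
$$\operatorname{med}_UT-s=\int_s^\infty1\{U(T>t)>\tfrac12\}\,dt-\int_{-\infty}^s1\{U(T\le t)\ge\tfrac12\}\,dt.$$
By Markov's inequality,
$$E(\operatorname{med}_UT-s)_+\le4C_0\int_s^\infty P(T>t)\,dt=4C_0\int(T-s)_+dP.$$
The same argument applies to $(s-\,\cdot\,)_+$. If $\ell(\theta)=0$, then $\ell$ is an integral, against positive measures, of the functions $(\,\cdot-s)_+$ with $s\ge\theta$ and $(s-\cdot\,)_+$ with $s\le\theta$. Tonelli's theorem completes the proof. ∎

## III. ESTIMATOR AND RESULTS

Let $T$ be a real statistic of $k$ observations. Let $a$ attain the minimum in (1) for a chosen $\beta$, and form $U$ as in Definition 2.5. We define the estimator
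$$\hat T=\operatorname{med}_UT.\tag{10}$$
An estimator with values in $L_p(\mu)$, for a $\sigma$-finite measure $\mu$, is understood to be jointly measurable in the data and in its argument. We apply (10) to it at each value of the argument.

Below, $Y$ denotes a pure sample with law $F_1^k$.

**Theorem 3.1. (Transfer of an arbitrary estimator)** Let $1\le B<\infty$ and $1\le k\le N(B)/64$, and construct (10) with $\beta=B$. Suppose Condition $(B)$ holds. Then, for every real statistic $T$ and every convex $\ell\ge0$ that vanishes somewhere,
$$E\,\ell(\hat T)\le32\,E\,\ell(T(Y)).$$
For every $1\le p<\infty$, every $L_p(\mu)$-valued $T$ and every $\theta\in L_p(\mu)$,
$$E\|\hat T-\theta\|_p^p\le32\,E\|T(Y)-\theta\|_p^p.$$
If $T$ is a $\{0,1\}$-valued test, so is $\hat T$, and each error probability is multiplied by at most 32.

**Remark 3.2.** The map $T\mapsto\hat T$ uses neither the model nor the loss, and the bounds hold at each $(F_1,\dots,F_m)$ satisfying Condition $(B)$. Adaptive rates and oracle inequalities for these losses therefore carry over, including those for nonlinear functionals. By (2), $k\le n/(128B\langle a_1,a_1\rangle_n)$ is enough.

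The theorem cannot be obtained by simulating a pure sample, even of size one. To see this, take the uniform measure on $\{1,\dots,d\}\times\{\pm1\}$ and independent uniform signs $s_j$. Let the component densities be $f_1(j,\sigma)=1+\sigma s_j/2$ and $f_l=1$ for $l\ge2$. Condition $(B)$ holds with $B=2$. Put $w^*=\max_iw_1(i)$.

As $d\to\infty$, the observed first coordinates are distinct with probability tending to one. In that case $|E(s_j\mid X_1,\dots,X_n)|\le w^*/2$ for all $j$. So any simulated point $(j,\sigma)$ has $E\sigma s_j\le w^*/2+o(1)$, whereas the value under $F_1$ is $1/2$. For some $s$, its total variation distance from $F_1$ is thus at least $(1-w^*)/4-o(1)$, however large the fixed $n$ is.

*Proof of Theorem 3.1:* Put $b=W^\top a-e_1$. Apply Proposition 2.6 with
$$F=F_1,\quad Q_i=0,\quad\omega=0,\quad\sigma_i=1+B\bar w_i,\quad h=\sum_lb_l\,\frac{dF_l}{dF_1}.$$
Since $\int(dF_l/dF_1)^2dF_1\le B$, we have $\int h^2dF_1\le B\|b\|_1^2$. By (1) and $4k\le N(B)/16$, condition (3) holds with $\tau=0$. Thus Lemma 2.7 applies with $C_0=8$, which is the first claim.

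For the second, take $\ell(t)=|t-\theta(x)|^p$ at each $x$ and integrate against $\mu$. For a test, $\hat T=1\{U(T=1)>1/2\}$, and we take $\ell(t)=|t|$ and $\ell(t)=|1-t|$. ∎

The next theorem allows unrestricted components and shows that the effective size is the right one.

**Theorem 3.3. (The worth of the mixture)** There are absolute constants $c,C$ such that the following holds for all $n$, $m$, $W$ and $1\le B\le\infty$.

(i) Let $1\le k\le cK_B$ and $\varepsilon>0$. Let $T$ be a statistic of $k$ observations with values in a subset $\Theta$ of a separable Hilbert space. Then there is a $\Theta$-valued estimator $\tilde T(X_1,\dots,X_n)$ such that, for all components satisfying Condition $(B)$ and all $\theta\in\Theta$,
$$P\big(\|T(Y)-\theta\|\le\varepsilon\big)\ge\tfrac23\quad\Longrightarrow\quad P\big(\|\tilde T-\theta\|\le C\varepsilon\big)\ge\tfrac23 .$$

(ii) Let $B\ge2$ and $K\ge2$. There are two choices of components on $\{0,1\}$, both satisfying Condition $(B)$, with the following properties. Any $k\ge480K_B$ pure observations distinguish them with both error probabilities at most $1/3$. Every test based on $X_1,\dots,X_n$ has an error probability of at least $3/8$. Thus (i) fails for such $k$, whatever the constant $C$.

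**Remark 3.4.** Part (i) covers tests, Euclidean parameters of any dimension and the Hellinger distance. It also covers separable $L_p$ spaces with $1\le p\le2$, because the metric $\|f-g\|_p^{p/2}$ embeds isometrically in a Hilbert space [18]. We do not claim it for arbitrary metrics. Part (ii) concerns the worst problem; particular problems may lose less.

Suppose $\langle a_1,a_1\rangle_n$ is bounded and the $w_1(i)$ are bounded away from one. Then (2) and Lemma 2.2 with $v=e_1$ give
$$K_B\asymp\max(n/B,\sqrt n).$$
Nearly pure observations change this. Let $m=2$, and let half of the rows of $W$ be $(1-\delta,\delta)$ and half be $(0,1)$, with $0<\delta\le1/2$. Using the classical weights in (1) and $v=e_1$ in Lemma 2.2, we get
$$N(\beta)\asymp\frac n{1+\beta\delta},\qquad K\asymp\min\big(n,\sqrt{n/\delta}\big).$$
Here $\langle a_1,a_1\rangle_n\asymp1$ for all $\delta$, so this classical quantity does not determine the worth of the sample.

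*Proof of Theorem 3.3:* (i) Fix an absolute integer $L$ such that $\eta=e^{-L/18}$ satisfies $32\eta\le1/96$, and put $k'=Lk$. We first use the standard majority device [19]. Run $T$ on $L$ disjoint pure samples. Let $T'$ be the first output that is within $2\varepsilon$ of more than half of the outputs, or the first output if there is none. Under the hypothesis on $T$, Hoeffding's inequality gives
$$F_1^{k'}\big(\|T'-\theta\|>3\varepsilon\big)\le\eta.$$

Construct $U$ on $\mathcal X^{k'}$ with $\beta=\min(B,K)$. We claim that, for small $c$, inequality (9) holds with $F=F_1$ and $\|J\|\le1/192$. If $B\le K$, the proof of Theorem 3.1 gives this with $J=0$. If $B>K$, then $N(K)=K$ and (1) give, with $b=W^\top a-e_1$,
$$\sum_ia_i^2\le K^{-1},\qquad\sum_ia_i^2\bar w_i\le K^{-2},\qquad\|b\|_1\le K^{-1}.$$
Take $P_i'=w_1(i)F_1$, $\sigma_i=1$, $h=0$ and $\omega=\sum_lb_lF_l$. Then $\|Q_i\|=\bar w_i$, and with $\kappa=4k'$,
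$$\kappa\sum_ia_i^2\le\frac\kappa K\le4Lc,\qquad\tau\le\Big(\frac\kappa K\Big)^2+\frac\kappa K .$$
Proposition 2.6 proves the claim.

Let $\rho=3\varepsilon/\sqrt\eta$. The Gaussian kernel on a Hilbert space is positive semidefinite [18]. So there is a continuous map $\Phi$ into the unit sphere of a separable Hilbert space with
$$\|\Phi(x)-\Phi(y)\|^2=2-2e^{-\|x-y\|^2/\rho^2}\le2\min\big(1,\|x-y\|^2/\rho^2\big).$$
Consequently $\int\|\Phi(T')-\Phi(\theta)\|^2dF_1^{k'}\le4\eta$. Apply (9) to each coordinate of $\Phi(T')-\Phi(\theta)$ and sum. Since $U$ has mass one,
$$E\|U\Phi(T')-\Phi(\theta)\|^2\le32\eta+2\|J\|\le\tfrac1{48}.$$
Hence $\|U\Phi(T')-\Phi(\theta)\|<1/4$ with probability at least $2/3$.

Fix a dense sequence in $\Theta$. Let $\tilde T$ be its first point $y$ with $\|U\Phi(T')-\Phi(y)\|<1/4$, or its first point if there is none. On the preceding event such a point exists, and $\|\Phi(\tilde T)-\Phi(\theta)\|<1/2$. This forces $\|\tilde T-\theta\|\le\rho$.

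(ii) Put $\beta=\min(B,K)$ and $N=N(\beta)=K_B$, so that $N\ge\beta\ge2$. By Lemma 2.2 there is $v\in\mathbb R^m$ with
$$v(1)=N^{-1/2},\qquad\|v\|_\infty\le\sqrt\beta,\qquad\sum_i\frac{(Wv)_i^2}{1+\beta\bar w_i}\le1.$$
Take Bernoulli components whose vector of success probabilities is $x$ or $x'$, where
$$x_1=\frac1{2\beta},\qquad x_l=\frac14\quad(l\ge2),\qquad x'=x+\frac v{8\sqrt\beta}.$$
Then $x_l'\in[1/8,3/8]$ for $l\ge2$, and $x_1<x_1'\le5/(8\beta)$. Both choices satisfy $F_l\le\beta F_1$.

The gap is $x_1'-x_1=1/(8\sqrt{\beta N})$. For pure observations, compare the sample mean with the midpoint. By Chebyshev's inequality each error probability is at most $160N/k\le1/3$.

For the mixture, $r_i=(Wx)_i$ lies between $\max(1/(2\beta),\bar w_i/4)$ and $1/4$. Hence $r_i(1-r_i)\ge(1+\beta\bar w_i)/(8\beta)$. The Kullback–Leibler divergence of the sample under $x'$ from the sample under $x$ is therefore at most
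$$\sum_i\frac{(Wv)_i^2}{64\beta\,r_i(1-r_i)}\le\frac18 .$$
By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4$. The last assertion follows by taking $\Theta=\{0,1\}$ and $C\varepsilon<1$. ∎

We now return to the problem of [1], for a general class of densities. Condition $(B)$ is not assumed, the densities may vanish, and $W$ may be singular.

Let $\nu$ be a known probability measure on $\mathcal X$. Let $\mathcal G=-\mathcal G$ be a nonempty convex set of measurable functions with $\nu g=0$ and $|g|\le M$, where $M\ge1$. Put
$$\mathcal F=\{1+g:\ g\in\mathcal G,\ g\ge-1\},$$
a class of densities with respect to $\nu$. Fix $1\le p<\infty$ and a linear map $\mathcal L$ into $L_p(\mu)$ that is bounded on $\mathcal G$. The target is $\mathcal L(f-1)$. Examples are the density itself, a derivative and the distribution function.

We measure risk by $(E\|\cdot\|_p^p)^{1/p}$. Let $R(x)$ be the minimax risk over $\mathcal F$ from $\lfloor x\rfloor$ pure observations; for $x<1$ there are no data. Let $R_l(W)$ be the minimax risk for $\mathcal L(f_l-1)$ from the mixture, over all $f_1,\dots,f_m\in\mathcal F$. By Jensen's inequality, allowing randomized estimators changes neither risk.

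**Theorem 3.5. (Minimax risk of a component)** Let $v_1,\dots,v_m$ be an orthonormal basis of eigenvectors of $W^\top W$, with eigenvalues $\lambda_1,\dots,\lambda_m$. Under the assumptions above, for every $W$ and $l$,
$$\frac1{96M}\max_j|v_j(l)|\,R(\lambda_j)\ \le\ R_l(W)\ \le\ 1024M\sqrt m\sum_j|v_j(l)|\,R(\lambda_j).$$

**Remark 3.6.** Take $\mathcal X=[0,1]$ with Lebesgue measure, and let $\mathcal L$ be the identity. Let $\mathcal G$ consist of the mean zero functions in a ball of $B^s_{rq}$, with $s>1/r$. For $p<r(2s+1)$, the classical pure-sample rate is $R(x)\asymp(1+x)^{-s/(2s+1)}$; see [20], [21]. The theorem then gives, for fixed $m$ and uniformly in $n$ and $W$,
$$R_l(W)^2\asymp\big[(I+W^\top W)^{-2s/(2s+1)}\big]_{ll}.$$
When $W$ has rank $m$, Jensen's inequality yields $R_l(W)\lesssim(\langle a_l,a_l\rangle_n/n)^{s/(2s+1)}$. Compared with the bound of [1], this has a smaller power of $\langle a_l,a_l\rangle_n$, and also a better power of $n$ when $r<p$.

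Even this last bound need not be sharp. Let $m=2$, let $n_2\le n/8$ rows of $W$ be $(0,1)$, and let the others be $(1-\delta,\delta)$ with $\delta\le1/4$. Then $\lambda_1\asymp n$, $\lambda_2\asymp n_2$ and $|v_2(1)|\asymp\delta$, so
$$R_1(W)\asymp R(n)+\delta R(n_2).$$
For $n_2\geq1$, the bound through $\langle a_1,a_1\rangle_n$ has $\delta^{2s/(2s+1)}$ in place of $\delta$.

*Proof of Theorem 3.5:* Fix a unit eigenvector $v$ with eigenvalue $\lambda$, and put $k=\lfloor\lambda\rfloor$.

**(1) Upper bound.** Write $f_l=1+g_l$, and put
$$g_v=\sum_lv(l)g_l,\qquad\gamma=\frac1{32M\sqrt m}.$$
By convexity and symmetry, $1+\gamma g_v$ belongs to $\mathcal F$. It is also at least $1/2$. Let $F=(1+\gamma g_v)\nu$. We show that $\mathcal L(\gamma g_v)$ has minimax risk at most $32R(\lambda)$ in the mixture model. If $k=0$, a constant estimator suffices.

If $k\ge1$, give the observations the weights $a=\gamma Wv/\lambda$. Then $W^\top a=\gamma v$ and $\sum_ia_i^2=\gamma^2/\lambda$. Append $n'$ simulated observations from $\nu$, each with weight $(1-\gamma\sum_lv(l))/n'$. For $n'$ large, the enlarged sample satisfies
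$$\sum_ia_iP_i=F,\qquad\sum_ia_i^2\le2\gamma^2/\lambda,\qquad P_i\le2M\nu\le4MF.$$
With $\sigma_i=4M$ we get $4k\sum_ia_i^2\sigma_i\le32M\gamma^2\le1/16$. Proposition 2.6 applies with $h=0$ and $\tau=0$. By Lemma 2.7, any estimator based on $k$ observations from $F$ can be transferred with its risk multiplied by at most 32, as claimed.

Finally, $g_l=\sum_jv_j(l)g_{v_j}$. Combine the $m$ estimators accordingly and use Minkowski's inequality. This gives $R_l(W)\le32\gamma^{-1}\sum_j|v_j(l)|R(\lambda_j)$.

**(2) Lower bound.** We run the transfer in the opposite direction. Now let $\gamma=1/(12M)$. For $f=1+g\in\mathcal F$, consider the components $1+\gamma v(l')g\in\mathcal F$, $1\le l'\le m$. The mixture laws are
$$P_i=(1+\eta_ig)\nu\ge\nu/2,\qquad\eta_i=\gamma(Wv)_i,\qquad\sum_i\eta_i^2=\gamma^2\lambda.$$
From $k$ pure observations with density $f$, and without knowing $f$, we shall construct a random finite signed measure $U$ on $\mathcal X^n$ of mass one such that
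$$E(U\phi)^2\le2\int\phi^2\,d(P_1\otimes\dots\otimes P_n)\tag{11}$$
for all bounded measurable $\phi$. The target for component $l$ is $\gamma v(l)\mathcal Lg$. So Lemma 2.7 and (11) give $\gamma|v(l)|R(\lambda)\le8R_l(W)$, which is the required bound.

If $k=0$, take $U=\nu^n$. By Cauchy–Schwarz, (11) holds with the constant
$$\prod_i\int\frac{d\nu}{1+\eta_ig}\le\exp(2M^2\gamma^2\lambda)\le2.$$
Here we used $\nu g=0$ and $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$.

If $k\ge1$, put $\kappa=k/16\ge\lambda/32$ and $\alpha_i=\eta_i^2/(\gamma^2\lambda)$. Give each pure observation an independent mark in $\{1,\dots,n\}$ with law $\alpha$. For a marked configuration $\zeta$, let $\zeta_i$ be the counting measure of the points with mark $i$. Define signed measures of mass one by
$$\hat P_i(\zeta)=\nu+\frac{\eta_i}{\kappa\alpha_i}\big(\zeta_i-|\zeta_i|\nu\big),$$
with $\hat P_i=\nu$ if $\eta_i=0$.

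Let $\Pi$ be the Poisson law with intensity $\kappa(f\nu\otimes\alpha)$. Under $\Pi$, the $\hat P_i$ are independent and have means $P_i$. For a bounded function $\varphi$ on $\mathcal X$,
$$\operatorname{Var}_\Pi(\hat P_i\varphi)\le\frac{\gamma^2\lambda}\kappa\int(\varphi-\nu\varphi)^2f\,d\nu\le128M\gamma^2\operatorname{Var}_{P_i}\varphi\le\operatorname{Var}_{P_i}\varphi,$$
where we used $f\le2M$ and $\nu\le2P_i$. Thus $E_\Pi(\hat P_i\varphi)^2\le P_i\varphi^2$. Put
$$\chi(\zeta)=(\hat P_1\otimes\dots\otimes\hat P_n)\phi.$$
Applying the last inequality to one coordinate at a time, conditionally on the other factors, gives
$$\int\chi^2d\Pi\le\int\phi^2\,d(P_1\otimes\dots\otimes P_n).$$

Form $V$ from the $k$ marked observations with equal weights $1/k$ and the present $\kappa$, and define $U\phi=V\chi$. Lemma 2.4 applies with $\sigma_i=1$, $h=0$ and $\tau=0$. Since $V$ charges only configurations of size at most $k$, we may apply it to the bounded function $\chi\,1\{|\zeta|\le k\}$. We obtain $E(U\phi)^2\le2\int\chi^2d\Pi$, which proves (11). ∎
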